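# The Price of Blind Sampling: Minimax Rates for Renewal Update Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—An observer that polls a remote source learns from each download only whether the source has changed since the previous one. We determine, up to constant factors, how accurately the inter-update distribution can be estimated from such data and how the downloads should be timed. The source is a stationary renewal process whose intervals have a bounded density and a bounded second moment. With $n$ downloads, at most $B\ge 8$ of them per unit time, in a window of length $T\ge\max(1,n/B)$, the minimax integrated squared error is of order $1/T+(\log n)^2/n+(nB)^{-2/3}$. When only $n$ is limited, the minimax Kolmogorov–Smirnov error is of order $(\log n)^{3/2}/\sqrt n$, and the minimax error for the update rate is of order $(\log n)/\sqrt n$. The lower bounds cover all adaptive schedules, while the upper bounds use a multiscale schedule fixed in advance. In contrast, no schedule with i.i.d. delays has worst-case Kolmogorov–Smirnov error of order below $n^{-2/5}$.

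## I. INTRODUCTION

Crawlers, caches, and replicas track objects whose update times they cannot see. To predict staleness or allocate bandwidth, they need the distribution $F_U$ of the time $U$ between updates. Their only evidence is one bit per download, which tells whether the new copy differs from the old one. Li, Cline, and Loguinov [13] formalized this problem of *blind sampling* for renewal update and download processes. They showed that earlier estimators are generally biased, constructed consistent ones, and left the speed of convergence open.

An operator with a limited budget needs to know the best achievable accuracy and a schedule that achieves it. The first difficulty is that resolution is expensive. Measuring one update interval to precision $h$ by polling takes about $1/h$ downloads. A budget of $n$ then yields about $nh$ rounded intervals and error $h+(nh)^{-1/2}$, which is at best $n^{-1/3}$. Exact observation of $n$ intervals would give $n^{-1/2}$ [9].

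The second difficulty is to rule out better schedules. The observer may react to everything it has seen, and its bits are dependent. The usual remedy of revealing hidden variables gives away too much, because the end of one interval is the start of the next.

### A. Contributions

All results concern stationary renewal sources with a bounded density and a bounded second moment.

Our first contribution is an information inequality for arbitrary adaptive schedules. For sources near the Poisson process, it says that a download made after delay $\ell$ is informative mainly about features of $F_U$ at scale $\ell$. The budget must therefore be divided among scales.

Our second contribution is a schedule and estimator that meet the resulting limits. The Haar coefficients of $1-F_U$ are proportional to probabilities of simple bit patterns, and each scale can be learned at the same cost in downloads. Together, the two bounds give the minimax tradeoff among downloads, burst size, and measurement time. In particular, $n$ well-timed bits are as good as $n$ exactly observed intervals up to a logarithmic factor, whose power we determine.

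Finally, we show that renewal download processes, which include every schedule in [13], are polynomially suboptimal regardless of the estimator applied to their output.

## II. RELATED WORK

Estimation of a Poisson update rate from indirect observations is studied in [5], [15], with later finite-sample and online results in [2], [18]. The closest work is [13], whose methods $M_4$–$M_6$ consistently estimate the age distribution of a renewal source from comparisons. Related estimators for DNS appear in [19]. Statistical work on interval censoring [11] and on discretely observed renewal processes [8], [12] assumes a known time origin or richer observations, and takes the inspection scheme as given. We know of no published minimax rate over schedules for the present model.

Several of our ideas have precedents elsewhere. Closely spaced probes are used to measure loss episodes in [16]. Telescoping over resolutions is the principle of multilevel Monte Carlo [10]. Hierarchical and Haar estimators are standard in local privacy [6], where the rate $(\log n)^2/n$ also appears [14]. Summing information over many perturbations is familiar from communication-constrained estimation [1], [4]. A tree-based lower bound of order $(\log n)^{3/2}$ for private prefix sums is proved in [3]. None of these lower bounds involves a hidden time origin or a dependent source. Our reductions to testing follow Le Cam and Assouad [17].

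## III. OVERVIEW

### A. Notation and Assumptions

Let $u_1<u_2<\dots$ be the update times after time $0$. Write $F=F_U$ and $\bar F=1-F$. The update rate is $\mu=1/E[U]$, and $g=\mu\bar F$ is the density of the equilibrium age and residual.

*Assumption 1:* Updates form a stationary renewal process. For a fixed $M\ge3$, the variable $U$ has a density $f\le M$ and satisfies $E[U^2]\le M$.

Denote this class by $\mathcal F$. It contains the Pareto law used in the simulations of [13]. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $M$, and $x\asymp y$ if both directions hold. Norms are over $(0,\infty)$. Assumption 1 implies

$$M^{-1/2}\le\mu\le2M,\qquad |g'|\lesssim1,\qquad g(x)\lesssim x^{-2}.\tag{1}$$

*Definition 1:* A *sampler* holds a copy at time $s_0=0$ and downloads at times $s_1<s_2<\dots$. Download $j$ reveals whether $(s_{j-1},s_j]$ contains an update. Each download time, and the decision to stop, may depend on earlier answers and on private randomness. An *$(n,B,T)$-sampler* always makes at most $n$ downloads, all in $(0,T]$, with at most $B$ in any interval $(t,t+1]$.

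Let $S_j=s_j-s_{j-1}$, with the convention $S_0=\infty$.

*Definition 2:* A *renewal sampler* makes $n$ downloads whose delays are i.i.d. copies of a positive variable $S$, independent of the source. The law of $S$ may depend on $n$.

### B. Main Results

Infima below range over samplers and estimators.

*Theorem 1:* Let $n\ge3$, $B\ge8$, $T\ge1$, and $n\le BT$. Over $(n,B,T)$-samplers,

$$\inf\sup_{F\in\mathcal F}E\|\tilde F-F\|_2^2\asymp\rho^2,\qquad \rho^2:=\frac1T+\frac{(\log n)^2}{n}+\frac1{(nB)^{2/3}}.\tag{2}$$

The rate is attained by a randomized schedule that is drawn in advance.

*Theorem 2:* Let $n\ge3$. Over all samplers with at most $n$ downloads,

$$\inf\sup_{F\in\mathcal F}E\|\tilde F-F\|_\infty\asymp\frac{(\log n)^{3/2}}{\sqrt n},\qquad \inf\sup_{F\in\mathcal F}E(\tilde\mu-\mu)^2\asymp\frac{(\log n)^2}{n}.\tag{3}$$

One deterministic schedule, with $B=16\sqrt n$ and $T=n/(\log n)^2$, attains both rates.

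*Theorem 3:* For a renewal sampler, let $\bar s=E[\min(S,1)]$. Every estimator satisfies

$$\sup_{F\in\mathcal F}E\int_0^1|\tilde F-F|\,dx\gtrsim\frac1{\sqrt{1+n\bar s}}+\Big(\frac{\bar s}{n}\Big)^{1/3}\gtrsim n^{-2/5}.\tag{4}$$

The loss in (4) is dominated by both $\|\tilde F-F\|_2$ and $\|\tilde F-F\|_\infty$. For a fixed law of $S$, as in [13], the bound is of order $n^{-1/3}$.

### C. Caveats

Some control of $f$ near zero is needed, since replacing each update by an arbitrarily tight cluster changes $F$ while barely changing the bits. Our budgets limit numbers of downloads, and the optimal schedule uses some delays of order $\rho$. We do not treat a fixed lower bound on every delay. We also do not optimize constants or claim that renewal samplers attain (4).

### D. Roadmap

Section IV bounds the information collected by any sampler. Section V derives all lower bounds, and Section VI constructs the matching method.

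## IV. INFORMATION IN BLIND SAMPLES

### A. Basics

We perturb the Poisson process. Let $\varepsilon_0\le1/120$ be a small absolute constant. For $\varepsilon\le\varepsilon_0$, let $\mathcal P(\varepsilon)$ consist of the Lipschitz functions $\Psi$ on $[0,\infty)$ with

$$\Psi=0\text{ on }[1,\infty),\qquad\int\Psi=0,\qquad|\Psi'|\le\varepsilon.$$

Then $g(x)=e^{-x}+\Psi(x)$ is a decreasing probability density. It is the age density of $F=1-g/g(0)$, which belongs to $\mathcal F$ and has rate $\mu=1+\Psi(0)$.

Divide the experiment into *rounds*. Round $0$ starts at time $0$, and round $m\ge1$ starts at the $m$-th download that detects a change. Let $\ell_m$ be the delay preceding that download, with $\ell_0=\infty$. Define

$$p(\ell)=1-e^{-\ell},\qquad p_m=p(\ell_m),$$

and note that $p(\ell)\le\min(\ell,1)\le2p(\ell)$.

At the start of a round, the sampler draws a *plan*. This is the finite list of times at which it will download as long as it sees no change. Measured from the start of the round, the plan divides $(0,\infty)$ into intervals $J$. The round reveals which $J$ contains the next update. If that $J$ is bounded, the next round starts at its right end. Otherwise, the experiment ends.

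Every sampler has this form, with its private seed included in the initial history. For a renewal sampler, we instead draw fresh delays for each plan, which leaves the law of its downloads and answers unchanged. The *history* of a round is everything recorded before its plan is drawn. Let $N_m$ be the number of intervals $J$ of round $m$ that meet $(0,1)$.

### B. Modeling the Observer

Given the history, let $\nu_m$ be the density of the time from the start of round $m$ to the next update. For $m\ge1$, let $w_m$ be the conditional density on $(0,\ell_m]$ of the first update in the detecting interval. Thus $w_m$ is $\nu_{m-1}$ restricted to the revealed interval, normalized, and shifted.

Fix $\Psi,\Psi^*\in\mathcal P(\varepsilon)$. Stars denote quantities computed under $\Psi^*$ from the same history. Set

$$D=\Psi-\Psi^*,\qquad\eta=\|D'\|_1,\qquad\Delta_0=\eta,\qquad\Delta_m=\eta+\|w_m-w_m^*\|_1.$$

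*Theorem 4:* In every round, $1/2\le e^y\nu_m(y)\le2$ and

$$\nu_m(y)=\Big(1-\int z_m\Big)e^{-y}+z_m(y),\qquad z_m(y)=-\int_0^1a_m(t)\Psi'(t+y)\,dt.\tag{5}$$

Here $a_m$ vanishes for $t>\ell_m$ and satisfies

$$|p_ma_m-1|\lesssim\varepsilon\text{ on }[0,\ell_m],\qquad\int_0^1|a_m|\lesssim1,\qquad\int_0^1|a_m-a_m^*|\lesssim\Delta_m.\tag{6}$$

*Proof:* We use induction, with the stronger claim $|e^y\nu_m(y)-1|\le60\varepsilon$. In round $0$, we have $\nu_0=g$, and everything holds with $a_0=1$.

Take $m\ge1$ and drop the subscript. Let $W(x)=\int_0^xw$. The induction hypothesis gives $w(x)\le4e^{-x}/p$ and $w(x)=(1+O(\varepsilon))e^{-x}/p$. Hence, on $[0,\ell]$,

$$w+W\le4/p,\qquad w+W=(1+O(\varepsilon))/p.\tag{7}$$

After the first update in the detecting interval, the source is a fresh renewal process. Let $\mu\,\iota(x)$ be the resulting conditional intensity of updates at $x\in(0,\ell]$, including the first one. Conditioning on the last update before $x$, and on the last update before $\ell$, gives

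$$W=\iota*g,\qquad\nu(y)=\int_0^\ell\iota(\ell-t)\big(e^{-t-y}-\Psi'(t+y)\big)\,dt.$$

Since $\nu$ integrates to one, the second identity is (5) with $a(t)=\iota(\ell-t)$.

Adding the first identity to its derivative yields

$$(\delta+q)*\iota=w+W,\qquad q:=\Psi(0)\delta+(\Psi+\Psi')\,dx,$$

where $\delta$ is the unit mass at zero. The total variation of $q$ is at most $3\varepsilon$. Thus $\delta+q$ has a convolution inverse $\Gamma=\sum_{i\ge0}(-q)^{*i}$, with $\|\Gamma\|\le2$ and $\|\Gamma-\delta\|\lesssim\varepsilon$. Now (7) gives $|a|\le8/p$ and the first two bounds in (6). Moreover, $|z|\le16\varepsilon$ and $z$ vanishes beyond $1$. Therefore $|e^y\nu(y)-1|\le16(1+e)\varepsilon\le60\varepsilon$, which closes the induction.

For the last bound, note that $\|\Gamma-\Gamma^*\|\le4\|q-q^*\|\le12\eta$ and

$$\iota-\iota^*=(\Gamma-\Gamma^*)*(w+W)+\Gamma^**\big((w-w^*)+(W-W^*)\big).$$

Integrate absolute values over a subinterval of $[0,\ell]$ of length $\min(\ell,1)$. The first term contributes $O(\eta)$ by (7). The second contributes $O(\|w-w^*\|_1)$, because $|W-W^*|\le\|w-w^*\|_1$. ■

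We record two consequences. Given the past, a download after delay $S$ detects a change with probability at most $4p(S)$. Hence, for any function $\psi\ge0$,

$$E\sum_m\psi(\ell_m)\le4E\sum_{j\ge0}p(S_j)\psi(S_j),\tag{8}$$

where the sums run over the rounds and downloads that occur. Next, with conditional probability at least $1/(2e)$, a round has no update in its first time unit. All $N_m-1$ downloads planned in $(0,1)$ are then made. Since there are at most $n+1$ rounds, these two facts give

$$E\sum_m\frac1{p_m}\lesssim n,\qquad E\sum_mN_m\lesssim n.\tag{9}$$

### C. Quantifying Information

Let $\mathrm{KL}(\Psi,\Psi^*)$ be the Kullback–Leibler divergence between the laws of the full record of plans and outcomes. Expectations are under $\Psi$. Split $z_m-z_m^*=\xi_m+\zeta_m$, where

$$\xi_m(y)=-\int_0^1a_m(t)D'(t+y)\,dt,\qquad\zeta_m(y)=-\int_0^1(a_m-a_m^*)(t)\,(\Psi^*)'(t+y)\,dt.\tag{10}$$

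The first term is the direct effect of the perturbation, and the second is its effect through the hidden past. For $\psi$ supported on $[0,1]$, define the seminorm

$$[\psi]_m^2=\sum_J\frac{\big(\int_J\psi\big)^2}{|J'|},\qquad J'=J\cap(0,1),$$

summing over the $N_m$ intervals with $J'\ne\emptyset$. By Cauchy–Schwarz, $|\int\psi|\le[\psi]_m\le\|\psi\|_2$.

*Theorem 5:* If $\varepsilon_0$ is small enough, every sampler with at most $n$ downloads satisfies

$$\mathrm{KL}(\Psi,\Psi^*)\lesssim E\sum_m\Big([\xi_m]_m^2+\Delta_m^2\min\big(\varepsilon^2,N_m\|\Psi^*\|_\infty\big)\Big),\tag{11}$$

$$E\sum_m\Delta_m^2\lesssim E\sum_m\Big(\eta^2+\big[|\xi_m|\big]_m^2\Big).\tag{12}$$

*Proof:* Given the history, plans have the same law under both parameters. By the chain rule, the divergence is the expected sum of the conditional divergences of the outcomes. Bound each by its $\chi^2$ divergence. Theorem 4 gives $\nu_m^*(J)\ge\frac12\int_Je^{-y}dy\gtrsim|J'|$, so (5) yields

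$$\sum_J\frac{(\nu_m(J)-\nu_m^*(J))^2}{\nu_m^*(J)}\lesssim[\xi_m+\zeta_m]_m^2.$$

By (6), we have $|\zeta_m|\lesssim\varepsilon\Delta_m$. Integrating (10) in $y$ also gives $|\int_J\zeta_m|\lesssim\|\Psi^*\|_\infty\Delta_m$. Hence $[\zeta_m]_m^2\lesssim\Delta_m^2\min(\varepsilon^2,N_m\|\Psi^*\|_\infty)$, which proves (11).

If round $m$ reveals a bounded interval $J$, then

$$\|w_{m+1}-w_{m+1}^*\|_1\le\frac{2\int_J|\nu_m-\nu_m^*|}{\nu_m(J)}.$$

This outcome has probability $\nu_m(J)$. Treat the left side as zero when there is no next round. Its conditional second moment is then at most

$$4\sum_J\frac{\big(\int_J|\nu_m-\nu_m^*|\big)^2}{\nu_m(J)}\lesssim\big[|\xi_m|+|\zeta_m|\big]_m^2\lesssim\big[|\xi_m|\big]_m^2+\varepsilon^2\Delta_m^2.$$

Summing over $m$ gives (12) with an extra term $C\varepsilon^2E\sum_m\Delta_m^2$ on the right, where $C$ is absolute. This term is finite and can be absorbed on the left once $C\varepsilon_0^2\le1/2$. ■

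Define $\omega_D(\ell)=\|D(\cdot+\ell)-D\|_2$, with $\omega_D(\infty)=\|D\|_2$.

*Theorem 6:* If $R$ is the number of rounds, then

$$\mathrm{KL}(\Psi,\Psi^*)\lesssim\|D'\|_\infty^2E[R],\tag{13}$$

$$\mathrm{KL}(\Psi,\Psi^*)\lesssim E\sum_{j\ge0}\frac{\omega_D(S_j)^2}{\min(S_j,1)}+n\varepsilon^2\eta^2.\tag{14}$$

*Proof:* Theorem 5 gives $\mathrm{KL}\lesssim E\sum_m(\|\xi_m\|_2^2+\varepsilon^2\eta^2)$. Both $\|\xi_m\|_2$ and $\eta$ are $O(\|D'\|_\infty)$, which proves (13).

Replacing $a_m$ by $1/p_m$ on $[0,\ell_m]$ turns $\xi_m(y)$ into $(D(y)-D(y+\ell_m))/p_m$. By (6) and Young's inequality, the remainder has $L^2$ norm $O(\varepsilon\eta/\sqrt{p_m})$. Thus

$$\|\xi_m\|_2^2+\varepsilon^2\eta^2\lesssim\frac{\omega_D(\ell_m)^2}{p_m^2}+\frac{\varepsilon^2\eta^2}{p_m}.$$

Applying (8) proves (14). ■

## V. LIMITS OF BLIND SAMPLING

### A. Basics

By Pinsker's inequality, the two error probabilities of any test between $\Psi$ and $\Psi^*$ sum to at least

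$$1-\sqrt{\mathrm{KL}(\Psi,\Psi^*)/2}.\tag{15}$$

In particular, if the divergence is at most $1/2$, the worst-case expected error in any metric is at least a constant times the distance between the two parameters [17].

Fix a smooth function $\phi$ supported in $(0,1)$, with $\int\phi=0$, that equals $1$ on $[1/8,1/4]$ and $-1$ on $[5/8,3/4]$. For $I=[x_0,x_0+h]$, let $\phi_I(x)=\phi((x-x_0)/h)$. Perturbations built from such functions with $I\subseteq[0,1]$ have $\mu=1$ and $\bar F=e^{-x}+\Psi$.

### B. Windows, Bursts, and Renewal Samplers

*Theorem 7:* Suppose a sampler makes at most $n$ downloads. Suppose also that, under every $\Psi\in\mathcal P(\varepsilon_0)$, it satisfies $E[R]\le r$ and $E[N_m\mid\text{history}]\le\beta$. Then every estimator has

$$\sup_{F\in\mathcal F}E\int_0^1|\tilde F-F|\,dx\gtrsim r^{-1/2}+(n\beta)^{-1/3}.\tag{16}$$

*Proof:* For the first term, compare $\Psi=0$ with $\Psi^*=cr^{-1/2}\phi$ for a small constant $c$, and use (13).

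For the second, divide $[0,1]$ into $1/h$ intervals $I_i$ of length $h$. For signs $\theta_i$, set $\Psi_\theta=ch\sum_i\theta_i\phi_{I_i}$, where the constant $c$ ensures that $\Psi_\theta\in\mathcal P(\varepsilon_0)$. Fix $\theta$ and let $\theta^i$ be $\theta$ with sign $i$ flipped. Apply Theorem 5 to each pair $(\Psi_\theta,\Psi_{\theta^i})$, marking its quantities by $i$. The function $a_m$ and the underlying expectation are the same for all $i$. We have $\eta\lesssim h$, $\|D^i\|_1\lesssim h^2$, and $\|\Psi_{\theta^i}\|_\infty\lesssim h$.

From (6) and (10),

$$\Big|\int_J\xi_m^i\Big|\lesssim\frac{h^2}{p_m},\qquad\int_J|\xi_m^i|\lesssim h,\qquad\sum_i\int_J|\xi_m^i|\lesssim|J'|.$$

The first bound follows by integrating $(D^i)'$ in $y$ and using $|a_m|\lesssim1/p_m$. The second follows from $\|\xi_m^i\|_1\lesssim\eta$. The third holds because the bounded functions $(D^i)'$ have disjoint supports. Combining the third bound with each of the others gives

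$$\sum_i[\xi_m^i]_m^2\lesssim\frac{N_mh^2}{p_m},\qquad\sum_i\big[|\xi_m^i|\big]_m^2\lesssim N_mh.$$

By (12) and (9), $E\sum_m\sum_i(\Delta_m^i)^2\lesssim nh$. Both $p_m$ and $\Delta_m^i$ are determined by the history. Therefore (11) and (9) yield

$$\sum_i\mathrm{KL}(\Psi_\theta,\Psi_{\theta^i})\lesssim\beta h^2E\sum_m\frac1{p_m}+\beta hE\sum_m\sum_i(\Delta_m^i)^2\lesssim n\beta h^2.$$

Choose $h\asymp(n\beta)^{-1/3}$ so that the average of these $1/h$ divergences is at most $1/2$.

Given $\tilde F$, let $F_{\tilde\theta}$ be the closest member of the family in $L^1[0,1]$. Then $\int_0^1|\tilde F-F_\theta|$ is at least a constant times $h^2$ times the number of wrong signs in $\tilde\theta$. For uniformly random $\theta$, (15) and Jensen's inequality show that the expected number of wrong signs is at least $1/(4h)$. The expected loss is thus $\gtrsim h$. ■

For an $(n,B,T)$-sampler, each detection requires an update in $(0,T]$. We may therefore take $r=1+2T$ and $\beta=B+1$. This gives the first and third terms of the lower bound in (2).

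*Proof of Theorem 3:* By (8), we may take $r=4(1+n\bar s)$. The number $N_m$ is at most the number of fresh delays needed for their sum to reach $1$. Wald's identity, applied to the delays truncated at $1$, gives $\beta=2/\bar s$. The first inequality in (4) now follows from (16). For the second, use the first term when $\bar s\le n^{-1/5}$ and the second term otherwise. ■

### C. Arbitrary Samplers

*Theorem 8:* For every sampler with at most $n\ge3$ downloads and all estimators, the worst-case errors over $\mathcal F$ satisfy

$$\sup E|\tilde\mu-\mu|\gtrsim\frac{\log n}{\sqrt n},\qquad\sup E\|\tilde F-F\|_2\gtrsim\frac{\log n}{\sqrt n},\qquad\sup E\|\tilde F-F\|_\infty\gtrsim\frac{(\log n)^{3/2}}{\sqrt n}.$$

*Proof:* A sampler may leave part of its budget unused, so it suffices to consider large $n$. Let $L=\lfloor\frac14\log_8n\rfloor$.

Suppose $D$ is a fixed smooth shape rescaled to width $h=8^{-k}$, and write $\ell'=\min(\ell,1)$. Since $\omega_D(\ell)\le\min(2\|D\|_2,\ell\|D'\|_2)$,

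$$\frac{\omega_D(\ell)}{\sqrt{\ell'}}\lesssim\min\Big(\frac{\ell'}h,\frac h{\ell'}\Big)^{1/2}.\tag{17}$$

The right side and its square both have sums over $k\ge0$ that are bounded uniformly in $\ell$.

For the first two claims, fix a smooth function $\psi$ on $[0,\infty)$ that vanishes beyond $1$, with $\psi(0)=1$ and $\int\psi=0$. Compare $\Psi=0$ with

$$\Psi^*(x)=\frac c{\sqrt n}\sum_{k=0}^{L-1}\psi(8^kx).$$

We may take $\varepsilon\lesssim n^{-1/4}$, and $\eta\lesssim L/\sqrt n$. By (17) and the triangle inequality, $\omega_D(\ell)^2/\ell'\lesssim c^2/n$ for every $\ell$. Hence (14) gives $\mathrm{KL}\lesssim c^2+L^2n^{-1/2}$, so $\mathrm{KL}\le1/2$ for small $c$ and large $n$. The two rates are $1$ and $\mu^*=1+cL/\sqrt n$. On $[1,\infty)$, the two tails are $e^{-x}$ and $e^{-x}/\mu^*$. Both claims follow.

For the third claim, build a binary tree of intervals with root $[0,1]$. The children of $I$ are the images in $I$ of $[1/8,1/4]$ and $[5/8,3/4]$, on which $\phi_I$ equals $1$ and $-1$, respectively. Assign a sign $\theta_I$ to each node of depth less than $L$, and set

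$$\Psi_\theta=\sigma\sum_I\theta_I\phi_I,\qquad\sigma=c\sqrt{L/n}.$$

Nodes of equal depth are disjoint, so we may take $\varepsilon\lesssim\sigma8^L\lesssim\sqrt L\,n^{-1/4}$.

Each $\theta$ selects a path $I_0,\dots,I_L$ from the root, where $I_{k+1}$ is the child of $I_k$ on which $\phi_{I_k}=\theta_{I_k}$. Let $F_{\tilde\theta}$ be the member of the family closest to $\tilde F$ in supremum norm. Evaluating at a point of $I_L$ gives

$$\|\tilde F-F_\theta\|_\infty\ge\tfrac12\|\Psi_\theta-\Psi_{\tilde\theta}\|_\infty\ge\sigma\sum_{k=0}^{L-1}\mathbf 1\{\tilde\theta_{I_k}\ne\theta_{I_k}\}.\tag{18}$$

Let $\theta^k$ be $\theta$ with the sign at $I_k$ flipped. In applying (14) to the $L$ pairs $(\theta,\theta^k)$, all expectations are under $\theta$, and $\eta\lesssim\sigma$. Summing over $k$ with (17) gives

$$\sum_k\mathrm{KL}(\Psi_\theta,\Psi_{\theta^k})\lesssim n\sigma^2(1+L\varepsilon^2)\lesssim c^2L.$$

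For small $c$, the average divergence is at most $1/2$.

The node $I_k$ depends only on signs at smaller depths. Thus $\theta\mapsto\theta^k$ is an involution that preserves $I_k$. Apply (15) to each of its pairs and average over uniform $\theta$ and over $k$. The sum in (18) then has expectation at least $L/4$, so the risk is at least $\sigma L/4\asymp L^{3/2}/\sqrt n$. ■

This completes the lower bounds in Theorems 1 and 2. Finite smoothness does not remove the logarithms. Indeed, for any fixed $s$, taking $8^L\asymp n^{1/(4s+4)}$ makes the densities in this proof, along with their first $s$ derivatives, converge uniformly to those of $e^{-x}$. Only the constants change.

## VI. MULTISCALE SAMPLING

### A. Basics

Let $h_k=2^{-k}$. *Cell $j$ of level $k$* is $(jh_k,(j+1)h_k]$. Let $g_k$ be the function obtained by averaging $g$ over each such cell.

The *span* of an update interval $[u_i,u_{i+1}]$ is the index of the cell containing $u_{i+1}$ minus that of the cell containing $u_i$. Let $h_k\gamma_k(d)$ be the expected number of intervals of span $d$ that start in cell $0$ of level $k$. For odd $d$, let $\chi_{k,d}$ be the Haar function equal to $1$ on cell $d-1$, to $-1$ on cell $d$, and to zero elsewhere.

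*Theorem 9:* On cell $j$ of level $k$, we have $g_k=\sum_{d>j}\gamma_k(d)$. Consequently,

$$g_K=g_0+\frac12\sum_{k=1}^K\sum_{d\text{ odd}}\gamma_k(d)\chi_{k,d}.\tag{19}$$

*Proof:* Write $h=h_k$. The expected number of intervals that start in cell $0$ and have span greater than $j$ is

$$\int_0^h\mu\bar F((j+1)h-u)\,du=\int_{jh}^{(j+1)h}g(x)\,dx.$$

For odd $d$, the values of $g_k$ on cells $d-1$ and $d$ therefore differ by $\gamma_k(d)$. Their average is the value of $g_{k-1}$. Telescoping gives (19). ■

Up to normalization, the first identity is the formula in [13, Theorem 6] for the biased method $M_3$. We use it for the differences between levels. For $d\ge1$, an update interval runs from cell $j$ to cell $j+d$ exactly when both cells contain updates and the stretch between them does not. Downloads at the endpoints of these two cells decide this event. Its probability is $O(h_k^2)$, so its indicator divided by $h_k$ has bounded variance at every level.

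### B. Method $M_7$

We continue the numbering of methods in [13]. Take $n,B,T,\rho$ as in Theorem 1, and let $A\ge2$ be a large absolute constant. If $\rho>1/A$, the estimates $\tilde F=1$ and $\tilde\mu=1$ meet all required bounds. Assume from now on that $\rho\le1/A$.

Let $K=\lceil\log_2(1/\rho)\rceil$, so that $\rho/2<h_K\le\rho$ and $K\lesssim\log n$. Let $H$ be the smallest integer power of two that is at least $8/B$. Then $H\le1$ and $H<16/B$.

For $1\le k\le K$, set $H_k=\max(2h_k,H)$ and $r_k=H_k/h_k$. Call level $k$ *full* if $r_k=2$ and *thinned* otherwise. Define

$$v_k=A\rho^2\begin{cases}\sqrt{h_k}+1/K&\text{full}\\ \sqrt{h_K/h_k}&\text{thinned,}\end{cases}\qquad\tau_k=\Big\lceil\frac{H_k^2}{h_kv_k}\Big\rceil,\qquad\tau_0=\Big\lceil\frac1{A\rho^2}\Big\rceil.\tag{20}$$

Every quantity being rounded is at least $1/(A\rho)\ge1$, so rounding at most doubles it. Also,

$$\sum_kv_k\lesssim\rho^2,\qquad\frac{r_k^2}{\tau_k}\le\frac{v_k}{h_k},\qquad\tau_k\gtrsim\frac1\rho.\tag{21}$$

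The schedule consists of consecutive epochs $k=0,\dots,K$ of lengths $2\tau_k$. Epoch $0$ downloads at integer times. Epoch $k\ge1$ is divided into blocks of length $H_k$, each containing $r_k$ cells of level $k$. Independently in each block, two distinct cells are *marked* uniformly at random. The observer downloads at the endpoints of all marked cells. At a full level, this is periodic polling with period $h_k$.

Number cells from the start of their epoch. For $j<\tau_0$, let the value of $\tilde g_0$ on cell $j$ be the fraction of the first $\tau_0$ cells of epoch $0$ that contain an update and are followed by at least $j$ empty cells. Set $\tilde g_0=0$ elsewhere.

In epoch $k\ge1$, let $\pi_{j,d}$ be the probability that cells $j$ and $j+d$ are both marked. It equals $4/r_k^2$ or $2/(r_k(r_k-1))$, so $\pi_{j,d}\ge r_k^{-2}$. Let $X_{j,d}$ indicate that both cells are marked and an update interval runs from the first to the second. For odd $d<\tau_k/h_k$, set

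$$\tilde\gamma_k(d)=\frac1{\tau_k}\sum_{0\le j<\tau_k/h_k}\frac{X_{j,d}}{\pi_{j,d}},\tag{22}$$

which is unbiased for $\gamma_k(d)$. For larger $d$, set $\tilde\gamma_k(d)=0$. Substituting these estimates into (19) defines $\tilde g$. The output is

$$\tilde\mu=\max\big(\tilde g(0+),M^{-1/2}\big),\qquad\tilde F=1-\tilde g/\tilde\mu.\tag{23}$$

*Theorem 10:* If $A$ is large enough, $M_7$ is an $(n,B,T)$-sampler.

*Proof:* The cells between two consecutive integers generate at most $4/H\le B/2$ downloads. Any interval $(t,t+1]$ receives downloads from at most two such groups, so the burst limit holds.

The constants in the rest of this proof are absolute and do not depend on $A$. Epoch $0$ and the full levels take total time $O(1/(A\rho^2))=O(T/A)$, because $\sum_k\sqrt{h_k}<\infty$. Since $\rho^{-3}\le nB$, the thinned levels take time

$$O\Big(\sum_{k\le K}\frac{H^2}{A\rho^2\sqrt{h_kh_K}}\Big)=O\Big(\frac{H^2}{A\rho^3}\Big)=O\Big(\frac n{AB}\Big)=O(T/A).$$

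Epoch $k\ge1$ uses at most $8\tau_k/H_k$ downloads. Thus epoch $0$ and the full levels use $O(K^2/(A\rho^2))=O(n/A)$ downloads. The thinned levels use $O(H/(A\rho^3))=O(n/A)$. A large $A$ meets both budgets. ■

### C. Modeling the Error

*Theorem 11:* For $k\ge1$ and odd $d<\tau_k/h_k$, let $\alpha_{k,d}=F((d+1)h_k)-F((d-1)h_k)$. There is a decomposition $\tilde\gamma_k(d)-\gamma_k(d)=Z_{k,d}+V_{k,d}$ with

$$E[Z_{k,d}^2]\lesssim\alpha_{k,d}\,v_k/h_k,\qquad E[V_{k,d}^2]\lesssim\alpha_{k,d}\,v_k,\tag{24}$$

in which terms $Z_{k,d}$ from different levels are orthogonal. In addition, $E\|\tilde g_0-g_0\|_2^2\lesssim\rho^2$.

*Proof:* We first show that every bounded, compactly supported function $b$ satisfies

$$\operatorname{Var}\sum_ib(u_i)\lesssim\|b\|_2^2.\tag{25}$$

The spectral formula for a stationary renewal process [7, Section 8.2] states that this variance equals

$$\frac\mu{2\pi}\int|\hat b(t)|^2\,\frac{1-|\hat f(t)|^2}{|1-\hat f(t)|^2}\,dt,$$

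where $\hat f(t)=E[e^{itU}]$ and $\hat b$ is the Fourier transform of $b$. For $|t|\le t_0:=1/(2M^2)$, the numerator of the fraction is at most $Mt^2$, while

$$|1-\hat f(t)|\ge|t|E[U]-Mt^2/2\ge|t|/(4M).$$

For $|t|>t_0$, the set of $x\in[0,2\sqrt M]$ with $tx$ within distance $c$ of $2\pi\mathbb Z$ has measure $O(c)$, uniformly in $t$. Since $f\le M$ and $P(U\le2\sqrt M)\ge3/4$, a small choice of $c$ gives $E[1-\cos tU]\gtrsim1$. The fraction is therefore bounded, and Parseval's identity proves (25).

Now condition on the marks and write (22) as $\sum_iY(u_i,u_{i+1})$. The function $Y(u,u')$ equals $1/(\tau_k\pi_{j,d})$ when $u$ lies in a marked cell $j$ in the first half of epoch $k$ and $u'$ lies in a marked cell $j+d$. It is zero otherwise. Let $b(u)=\int Y(u,u+x)f(x)\,dx$, and define

$$Z_{k,d}=\sum_i\big(Y(u_i,u_{i+1})-b(u_i)\big),\qquad V_{k,d}=\sum_ib(u_i)-\gamma_k(d).$$

The summands of $Z_{k,d}$ are martingale differences in $i$. Different levels use disjoint ranges of $u_i$, which gives orthogonality.

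Abbreviate $\alpha=\alpha_{k,d}$ and note that $\alpha\le2Mh_k$. An interval has span $d$ with probability at most $\alpha$, wherever it starts. Averaging over marks and using (21) gives

$$E[Z_{k,d}^2]\le\frac{\mu\alpha r_k^2}{\tau_k}\lesssim\frac{\alpha v_k}{h_k},\qquad E\|b\|_2^2\le\frac{\alpha^2r_k^2}{\tau_k}\lesssim\alpha v_k.$$

By (25) and unbiasedness, $E[V_{k,d}^2]\lesssim E\|b\|_2^2+\operatorname{Var}\int b$. The integral of $b$ over block $i$ depends only on the marks in blocks $i$, $i+\lfloor d/r_k\rfloor$, and $i+\lfloor d/r_k\rfloor+1$. It is thus correlated with at most seven block integrals, including itself. Blocks have length at most one, so Cauchy–Schwarz gives $\operatorname{Var}\int b\le7E\|b\|_2^2$. This proves (24).

For cell $j<\tau_0$ of level $0$, use the same decomposition with $Y=1/\tau_0$ on intervals that start in $(0,\tau_0]$ and have span greater than $j$. The estimate is unbiased by Theorem 9, and its variance is $O(\bar F(j)/\tau_0)$. These variances sum to $O(1/\tau_0)$. By (1), the cells $j\ge\tau_0$ contribute $O(\tau_0^{-3})$. Both terms are $O(\rho^2)$. ■

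### D. Achieving the Optimal Rates

*Theorem 12:* Uniformly over $\mathcal F$, method $M_7$ satisfies

$$E\|\tilde F-F\|_2^2+E(\tilde\mu-\mu)^2\lesssim\rho^2.\tag{26}$$

If all levels are full, it also satisfies $E\|\tilde F-F\|_\infty\lesssim\rho\sqrt K$.

*Proof:* Since $g$ is Lipschitz and decreasing, both $\|g-g_K\|_\infty$ and $\|g-g_K\|_1$ are $O(h_K)$. Hence $\|g-g_K\|_2\lesssim\rho$. By Theorem 9, (1), and (21), the coefficients omitted at level $k$ have sum at most $g(\tau_k)\lesssim\rho^2$. All omitted terms together therefore contribute $O(K\rho^2)=O(\rho)$ in both $L^2$ and supremum norm.

Since $\sum_{d\text{ odd}}\alpha_{k,d}\le1$, orthogonality of the Haar functions and Theorem 11 give

$$E\|\tilde g-g\|_2^2\lesssim\rho^2+\sum_kh_k\sum_dE\big[Z_{k,d}^2+V_{k,d}^2\big]\lesssim\rho^2+\sum_kv_k\lesssim\rho^2.$$

Only $d=1$ contributes to $\tilde g(0+)$. The terms $Z_{k,1}$ are orthogonal with second moments $O(v_k)$. The terms $V_{k,1}$ have root mean squares $O(\rho\sqrt{h_k})$, which sum to $O(\rho)$. Also, $\|\tilde g_0-g_0\|_\infty\le\|\tilde g_0-g_0\|_2$, because these functions are constant on unit cells. As $g(0)=\mu\ge M^{-1/2}$, it follows that $E(\tilde\mu-\mu)^2\lesssim\rho^2$. The identity

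$$\tilde F-F=\frac{g-\tilde g+(\tilde\mu-\mu)\bar F}{\tilde\mu}\tag{27}$$

now proves (26).

Suppose all levels are full. By (24) and Cauchy–Schwarz,

$$\sum_kE\max_d|V_{k,d}|\lesssim\sum_k\sqrt{v_k}\lesssim\rho\sqrt K.$$

It remains to bound $Z(x)=\sum_{k,d}Z_{k,d}\chi_{k,d}(x)$. Since $\tau_k\lesssim\rho^{-2}$, this function is constant on each of $O(\rho^{-3})$ cells of level $K$ and vanishes elsewhere. For fixed $x$, each level contributes at most one term. Thus $Z(x)$ is a martingale sum with increments at most

$$\max_{k\ge1}\frac1{\tau_k}\le\max_k\frac{v_k}{4h_k}\lesssim\rho^{3/2}+\frac\rho K\lesssim\frac\rho K.$$

Let $n_k$ be the number of updates in the first half of epoch $k$. The predictable variation of $Z(x)$ is at most $\Lambda=\sum_k2Mh_kn_k/\tau_k^2$. This bound does not depend on $x$, and $E[\Lambda]\lesssim\sum_kv_k\lesssim\rho^2$.

Choose $t=c\sqrt K/\rho$, with $c$ small enough that $t$ times any increment is at most one in absolute value. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives an exponential supermartingale. Hence $E\exp(\pm tZ(x)-t^2\Lambda)\le1$. Summing over cells and signs and applying Jensen's inequality,

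$$E\|Z\|_\infty\le tE[\Lambda]+\frac{\log(C\rho^{-3})}{t}\lesssim\rho\sqrt K.$$

Therefore $E\|\tilde g-g\|_\infty\lesssim\rho\sqrt K$, and (27) finishes the proof. ■

Theorems 10 and 12 give the upper bound in Theorem 1. For Theorem 2, take $B=16\sqrt n$ and $T=n/(\log n)^2$. Then $\rho\asymp(\log n)/\sqrt n$ and $H<n^{-1/2}<2h_K$. All levels are full, so the schedule is deterministic, and Theorem 12 gives both upper bounds in (3).

### E. Discussion

Consider a fixed average download rate $\lambda$, as in [13], so that $n=\lambda T$. A renewal sampler with a fixed delay distribution has worst-case $L^2$ error at least of order $T^{-1/3}$. Tuning that distribution to $T$ cannot improve the order beyond $T^{-2/5}$. The same number of downloads, arranged in multiscale bursts, achieves $(\log T)/\sqrt T$.

Formula (2) also measures the cost of limiting those bursts. When the window is long enough, the error falls as $B^{-1/3}$ until $B$ reaches order $\sqrt n/(\log n)^3$. Larger bursts improve only the constant. For the risks in Theorems 1 and 2, the same is true of adapting the schedule to the answers.

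## VII. CONCLUSION

We determined the minimax rates of blind sampling for stationary renewal sources with a bounded density and a bounded second moment. The results give the integrated squared error under simultaneous download, burst, and time budgets, as well as the Kolmogorov–Smirnov and update-rate errors under a download budget. A multiscale schedule fixed in advance attains these rates, whereas schedules with i.i.d. delays lose a power of $n$ in estimating the distribution.

Open questions include the sharp constants, the Kolmogorov–Smirnov rate under a binding burst limit, and the rates for sources with infinite variance.
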